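\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Sharp Prophet Inequality for Portfolio Liquidation\\ under Stochastic Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trader closes a position in one asset through an exchange and a dark pool, at random costs of order $p>1$. We ask how much could be saved by knowing the whole path of the cost coefficients in advance, though not the dark pool execution times. Suppose that the impact, adverse selection and risk coefficients stay in deterministic bands whose edges have ratio $\kappa$. We prove that the trader's minimal expected cost is at most an explicit constant times the prophet's. For $p=2$ the constant is $(\kappa-1)^2/(\kappa\log^2\kappa)$. It is best possible, already for uniformly elliptic diffusion models without risk costs or dark pool. When these two features are absent we also find all possible pairs of values, and an explicit model-free strategy that meets the bound on every path.
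\end{abstract}

\section{Introduction}

The cost of unwinding a large position depends on the liquidity that the market will offer during the trading period. A trader who sells early may miss a liquid afternoon, and one who waits may have to finish in a thin market. Adapting the schedule to observed liquidity removes part of this loss. What remains is the cost of not knowing the future.

Liquidation problems with random coefficients have been studied intensively since the work of Almgren \& Chriss~\cite{AC}; see for instance \cite{Almgren,AJK,GHS,KP}. Graewe, Horst \& S\'er\'e~\cite{GHS} let a diffusion drive an impact coefficient $\eta$, an adverse selection coefficient $\gamma$ and a risk coefficient $\lambda$. They show that the value function is $v(t,y)|x|^p$, where $v$ is the smooth solution of a PDE with singular terminal value. Their analysis uses two a priori estimates. Without risk costs and dark pool, and with $\beta=1/(p-1)$, these read
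\begin{equation}\label{ghs}
E\bigg[\Big(\int_0^T\eta_t^{-\beta}\,dt\Big)^{1-p}\bigg]\le v(0,y)\le\frac1{T^p}E\bigg[\int_0^T\eta_t\,dt\bigg].
\end{equation}
The right-hand side is the cost of selling at a constant rate. The left-hand side is also a cost: it is paid by a \emph{prophet} who is told the path of $\eta$ at time zero. This raises the question of how large the ratio of $v$ to the prophet's cost can be.

Related estimates appear in Ankirchner, Jeanblanc \& Kruse~\cite{AJK}, Kruse \& Popier~\cite{KP} and Horst \& Xia~\cite{HX}, and for several assets in Ackermann et al.~\cite{AKPP}. Graewe \& Popier~\cite{GP} refine them to an expansion near the terminal time. These results describe the singularity and are not aimed at our question. Suppose that $\sup\eta\le\kappa\inf\eta$. For $p=2$, Kantorovich's inequality applied to \eqref{ghs} bounds the ratio by $(\kappa+1)^2/(4\kappa)$. We know of no better bound in the literature, and this one makes no use of the trader's ability to adapt.

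In optimal stopping, such comparisons are called prophet inequalities. They go back to Krengel \& Sucheston~\cite{KS}. Hill \& Kertz~\cite{HK} treat bounded sequences with arbitrary dependence, and Hill~\cite{Hill} studies the set of all possible pairs of values. A pathwise counterpart with linear costs is the one-way trading problem of El-Yaniv et al.~\cite{EFKT}. Kakade et al.~\cite{KKMO} give a competitive analysis of trading against a volume benchmark. In models with price impact, Bank, Dolinsky \& R\'asonyi~\cite{BDR} value foresight of the asset price, and Bellani et al.~\cite{BBDN} compare static and adaptive use of a price signal. We have not found a sharp prophet inequality for foresight of liquidity.

We prove one for the full model of \cite{GHS}, without any Markov assumption. If each of $\eta,\gamma,\lambda$ stays in a deterministic band whose edges have ratio $\kappa$, then the trader pays at most
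\begin{equation}\label{constant}
C_p(\kappa):=\frac{1-\kappa^{-1}}{\log\kappa}\left(\frac{\kappa^\beta-1}{\beta\log\kappa}\right)^{p-1}
\end{equation}
times as much as a prophet who foresees all three coefficients. The constant does not depend on the horizon, the dark pool intensity or the dynamics of the coefficients. For example, $C_2(2)\approx1.04$ and $C_2(10)\approx1.53$, whereas Kantorovich's constants are $1.125$ and $3.025$. As $\kappa\to\infty$ we have $C_p(\kappa)\sim(p-1)^{p-1}\kappa/\log^p\kappa$.

The constant is optimal. It is attained in a model without risk costs or dark pool, and approached by three-dimensional diffusion models that satisfy all assumptions of \cite{GHS}. The bound can also be met path by path, by a single rule that knows only the bands. Without risk costs and dark pool this rule is explicit. In general we prove only that it exists.

The main step is a reverse Jensen inequality for conditional expectations nested with random concave maps, whose constant does not grow with the depth of the nesting. We prove it by constructing a special function, following Burkholder's method~\cite{Burkholder}.

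Section~\ref{sec-model} contains the model and the results. The reverse Jensen inequality is proved in Section~\ref{sec-jensen} and applied to liquidation in Section~\ref{sec-proof}. Section~\ref{sec-free} treats model-free rules, and Section~\ref{sec-sharp} constructs the extremal models. A routine approximation is deferred to the appendix.

\textit{Notational conventions.} Throughout, $p>1$ and $\kappa>1$ are fixed, and
\[
\beta:=1/(p-1),\qquad K:=\kappa^\beta,\qquad I:=[1,K].
\]
Thus $K^{1-p}=1/\kappa$ and $\beta+1=p\beta$. We put $[z]_I:=\min\{\max\{z,1\},K\}$ and write $\|\cdot\|$ for the supremum norm. By $\mu$ we denote the uniform distribution on $I$, and by $\nu$ the probability measure on $I$ with density proportional to $s^{-p}$. In this notation
\begin{equation}\label{constant2}
C_p(\kappa)=\frac{(1-K^{1-p})(K-1)^{p-1}}{(p-1)\log^pK}=\frac{\int s^{-p}\,d\mu}{(\int s^{-1}\,d\mu)^p}.
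\end{equation}

\section{Model, assumptions and main results}\label{sec-model}

Market information is described by a filtration $\mathbb G=(\mathcal G_t)_{t\in[0,T]}$ satisfying the usual conditions; $\mathcal G_0$ need not be trivial. Dark pool orders are executed at the jumps of a Poisson process $N$ with intensity $\theta\ge0$ that is independent of $\mathcal G_T$. The trader's filtration is the usual augmentation of $\mathcal G_t\vee\sigma(N_s:s\le t)$. The prophet's filtration is defined in the same way, with $\mathcal G_T$ in place of $\mathcal G_t$.

\subsection{The two control problems}

By homogeneity we may take the initial position to be one. A \emph{control} consists of a progressively measurable trading rate $\xi$ and a predictable dark pool order $\pi$ with $E\int_0^T(|\xi_t|^p+|\pi_t|^p)\,dt<\infty$. It is \emph{admissible} if the position
\[
X_t=1-\int_0^t\xi_s\,ds-\int_0^t\pi_s\,dN_s
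\]
satisfies $X_T=0$. Its cost is
\[
J(\xi,\pi):=E\bigg[\int_0^Tc_t(X_t,\xi_t,\pi_t)\,dt\bigg],\qquad c_t(x,\xi,\pi):=\eta_t|\xi|^p+\theta\gamma_t|\pi|^p+\lambda_t|x|^p.
\]
Let $V$ and $\widehat V$ be the infima of $J$ over the admissible controls of the trader and of the prophet, respectively.

\begin{assumption}\label{ass}
The processes $\eta,\gamma,\lambda$ are $\mathbb G$-progressively measurable. There are bounded Borel functions $\bar\eta,\bar\gamma,\bar\lambda:[0,T]\to[0,\infty)$ with $\inf\bar\eta>0$ such that
\begin{equation}\label{bands}
\bar\eta/\kappa\le\eta\le\bar\eta,\qquad\bar\gamma/\kappa\le\gamma\le\bar\gamma,\qquad\bar\lambda/\kappa\le\lambda\le\bar\lambda.
\end{equation}
\end{assumption}

After a change on a $dt\otimes d\mathbb P$-null set we may suppose that $\gamma$ is predictable. We write $\bar V$ for the value under the deterministic coefficients $\bar\eta,\bar\gamma,\bar\lambda$. It is the same for trader and prophet (Lemma~\ref{lem-prophet}), so that
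\[
\bar V/\kappa\le\widehat V\le V\le\bar V.
\]
We speak of the \emph{pure impact case} when $\theta=0$ and $\bar\lambda=0$.

\begin{example}\label{ex}
Let $Y$ be a time-homogeneous, uniformly elliptic diffusion with bounded Lipschitz coefficients and generator $\mathcal L$. Let $\eta,\gamma,\lambda$ be nonnegative continuous functions of $Y_t$ such that $\eta\in C^2$ and $\eta,1/\eta,\mathcal L\eta,\lambda$ are bounded. We call this a \emph{regular diffusion model}. By \cite[Theorem~2.9 and Proposition~2.10]{GHS}, the value when starting from $Y_t=y$ is a classical solution $v(t,y)$ of
\begin{equation}\label{pde}
-\partial_tv-\mathcal Lv-F(y,v)=0,\qquad\lim_{t\to T}v(t,y)=+\infty,
\end{equation}
where $F(y,\cdot)$ is given by \eqref{F} below with the coefficients evaluated at $y$. Our integrability condition on controls does not change this value, because monotone positions suffice \cite[Lemma~5.2]{GHS}. Assumption~\ref{ass} holds if $\sup f\le\kappa\inf f$ for $f=\eta,\gamma,\lambda$.
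\end{example}

\subsection{Heuristics and the main results}

For $v\ge0$, with the convention $0/0=0$, put
\begin{equation}\label{F}
F_t(v):=\lambda_t-\frac{v^{\beta+1}}{\beta\eta_t^\beta}+\frac{\theta\gamma_tv}{(\gamma_t^\beta+v^\beta)^{p-1}}-\theta v.
\end{equation}
An elementary minimization, as in \cite[Lemma~2.7]{GHS}, gives
\begin{equation}\label{hamiltonian}
F_t(v)|x|^p=\min_{\xi,\pi\in\mathbb R}\big\{c_t(x,\xi,\pi)-pv\sgn(x)|x|^{p-1}\xi+\theta v(|x-\pi|^p-|x|^p)\big\}.
\end{equation}
The minimum is attained at $\xi=(v/\eta_t)^\beta x$ and $\pi=v^\beta x/(\gamma_t^\beta+v^\beta)$.

The prophet solves the equation $-\dot v=F_t(v)$, $v_T=\infty$, along each path. In the variable $w=v^{-\beta}$ the singularity disappears and the equation becomes
\begin{equation}\label{g}
-\dot w=g_t(w):=\eta_t^{-\beta}+\beta\theta w-\beta\lambda_tw^p-\frac{\beta\theta\gamma_tw^p}{(1+\gamma_t^\beta w)^{p-1}}.
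\end{equation}
We let $\hat v:=w_0^{1-p}$, where $w$ is the solution with $w_T=0$, and shall see that $\widehat V=E[\hat v]$. The trader follows the same flow backward in time, but has to take a conditional expectation after every short step. The two operations are well behaved in different variables. Expectations are linear in $v$, while the flow is concave in $w$. Moreover, the flow preserves a band of ratio $K$ in the variable $w$. Our proof uses only these three facts.

To state the result in its precise form, we define $\Gamma:[1/\kappa,1]\to[1/\kappa,1]$ by
\begin{equation}\label{Gamma}
\Gamma\bigg(\Big(\int\alpha_\rho\,d\mu\Big)^{1-p}\bigg):=\int\alpha_\rho^{1-p}\,d\nu,\qquad\alpha_\rho(s):=[\rho/s]_I,\quad1\le\rho\le K^2.
\end{equation}
This is meaningful because $\int\alpha_\rho\,d\mu$ increases strictly and continuously from $1$ to $K$. The function $\Gamma$ is continuous and increasing, and it fixes both endpoints. Lemma~\ref{lem-convex} will show that it is convex.

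\begin{theorem}\label{thm-main}
Under Assumption~\ref{ass},
\begin{equation}\label{region}
\Gamma(V/\bar V)\le\widehat V/\bar V\le V/\bar V.
\end{equation}
In particular, $\widehat V\le V\le C_p(\kappa)\widehat V$.
\end{theorem}

The proof is given in Section~\ref{sec-proof}. To achieve the factor $C_p(\kappa)$, the trader does not need to know the law of the coefficients.

\begin{definition}
A \emph{scenario} is a triple $\omega=(\eta,\gamma,\lambda)$ of deterministic Borel functions satisfying \eqref{bands}. We denote its cost functional by $J_\omega$. A \emph{rule} assigns to each scenario an admissible control in the filtration of $N$, such that scenarios which coincide on $[0,t]$ receive controls which coincide a.e.\ on $[0,t]\times\Omega$.
\end{definition}

In the pure impact case $\hat v=A_T^{1-p}$, where $A_t:=\int_0^t\eta_s^{-\beta}\,ds$ is the liquidity offered up to time $t$. At that time the trader knows that $A_T$ lies between
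\begin{equation}\label{LR}
L_t:=A_t+\int_t^T\bar\eta_s^{-\beta}\,ds\qquad\text{and}\qquad R_t:=A_t+K\int_t^T\bar\eta_s^{-\beta}\,ds.
\end{equation}
The rule in part (i) below keeps the position proportional to the logarithmic width of this interval.

\begin{theorem}\label{thm-free}
Let $\bar\eta,\bar\gamma,\bar\lambda$ be as in Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] In the pure impact case, the rule
\begin{equation}\label{rule}
X^\circ_t:=\frac{\log(R_t/L_t)}{\log K},\qquad\xi_t^\circ:=-\dot X^\circ_t,
\end{equation}
satisfies $\int_0^T\eta_t|\xi_t^\circ|^p\,dt\le C_p(\kappa)A_T^{1-p}$ in every scenario. Equality holds if $\eta_t\in\{\bar\eta_t/\kappa,\bar\eta_t\}$ for a.e.\ $t$.
\item[(ii)] For every $\theta\ge0$ there exists a rule whose cost $J_\omega$ is at most $C_p(\kappa)\hat v(\omega)$ in every scenario $\omega$.
\end{itemize}
\end{theorem}

This is proved in Section~\ref{sec-free}. The next result, proved in Section~\ref{sec-sharp}, shows that Theorem~\ref{thm-main} cannot be improved.

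\begin{theorem}\label{thm-sharp}
Consider the pure impact case with given $T$ and $\bar\eta$.
\begin{itemize}
\item[(i)] For all $z\in[1/\kappa,1]$ and $\hat z\in[\Gamma(z),z]$ there is a model satisfying Assumption~\ref{ass} with $V=z\bar V$ and $\widehat V=\hat z\bar V$. In one of these models $V=C_p(\kappa)\widehat V$, and \eqref{rule} is the trader's optimal strategy.
\item[(ii)] If $\bar\eta$ is constant, then the supremum of $V/\widehat V$ over regular diffusion models in dimension three that satisfy Assumption~\ref{ass} equals $C_p(\kappa)$.
\end{itemize}
\end{theorem}

Applying Theorem~\ref{thm-main} on $[t,T]$ gives a two-sided estimate for the singular PDE.

\begin{corollary}
In a regular diffusion model with $\sup f\le\kappa\inf f$ for $f=\eta,\gamma,\lambda$, the solution $v$ of \eqref{pde} from Example~\ref{ex} satisfies
\[
E\big[w_t^{1-p}\big]\le v(t,y)\le C_p(\kappa)E\big[w_t^{1-p}\big]\qquad\text{for all $t<T$ and all $y$.}
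\]
Here $w$ solves \eqref{g} with $w_T=0$ along the diffusion started from $Y_t=y$. No smaller constant works for all such models.
\end{corollary}

\section{A reverse Jensen inequality for nested expectations}\label{sec-jensen}

Let $\mathcal P$ be the set of convex functions $P\in C^1(I)$ with $P'<0$. Let $\mathcal C$ be the set of concave $C^1$ maps $\phi:I\to I$ with $\phi'>0$. Then $P\circ\phi\in\mathcal P$ whenever $P\in\mathcal P$ and $\phi\in\mathcal C$, and $P_0(b):=b^{1-p}$ belongs to $\mathcal P$. Our special function is
\[
\mathcal B(P,B):=\inf\bigg\{\int P(\alpha)\,d\nu:\ \alpha:I\to I\text{ Borel},\ \int\alpha\,d\mu\le B\bigg\},\qquad P\in\mathcal P,\ B\in I.
\]

\begin{lemma}\label{lem-basic}
For $P\in\mathcal P$, $\phi\in\mathcal C$ and $B\in I$ the following hold.
\begin{itemize}
\item[(i)] $\mathcal B(P,B)\le P(B)$.
\item[(ii)] $\mathcal B(P,\phi(B))\le\mathcal B(P\circ\phi,B)$.
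\item[(iii)] $\mathcal B(P_0,B)=\Gamma(B^{1-p})\ge B^{1-p}/C_p(\kappa)$, with equality if $B=\int\alpha_K\,d\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) take $\alpha\equiv B$. If $\int\alpha\,d\mu\le B$, then $\int\phi(\alpha)\,d\mu\le\phi(B)$ by Jensen's inequality. This gives (ii).

For each $s$, the number $\alpha_\rho(s)$ minimizes $s^{-p}a^{1-p}+(p-1)\rho^{-p}a$ over $a\in I$. Integrating against $\mu$ shows that $\alpha_\rho$ attains $\mathcal B(P_0,B)$ for $B=\int\alpha_\rho\,d\mu$. This is the identity in (iii). By H\"older's inequality,
\[
\Big(\int s^{-1}\,d\mu\Big)^p\le\int s^{-p}\alpha^{1-p}\,d\mu\;\Big(\int\alpha\,d\mu\Big)^{p-1},
\]
with equality for $\alpha(s)=\alpha_K(s)=K/s$. The rest of (iii) follows from \eqref{constant2}.
\end{proof}

Properties (i) and (ii) would hold for any two probability measures. The reason for our choice of $\mu$ and $\nu$ is the following lemma.

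\begin{lemma}\label{lem-convex}
For every $P\in\mathcal P$, the function $z\mapsto\mathcal B(P,z^{-\beta})$ is convex and continuous on $[1/\kappa,1]$. In particular, $\Gamma$ is convex.
\end{lemma}

\begin{proof}
We first reflect the graph of $\alpha$ in the diagonal. For Borel $\alpha:I\to I$ define the nonincreasing function
\[
a(b):=1+\operatorname{Leb}\{s\in I:\alpha(s)>b\},\qquad b\in I.
\]
It takes values in $I$. Fubini's theorem gives $\int a\,d\mu=\int\alpha\,d\mu$ and
\[
\int P(\alpha)\,d\nu=P(K)+\int_1^K|P'(b)|\,\nu(\alpha\le b)\,db.
\]
The set $\{\alpha\le b\}$ has Lebesgue measure $K-a(b)$, and the density of $\nu$ is decreasing. Hence
\[
\nu(\alpha\le b)\ge\nu([a(b),K])=\frac{a(b)^{1-p}-K^{1-p}}{1-K^{1-p}},
\]
with equality if $\alpha$ is nonincreasing. Up to null sets, $\alpha\mapsto a$ is an involution on the nonincreasing maps from $I$ to $I$. It follows that $\mathcal B(P,B)$ differs by a constant independent of $B$ from
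\[
Q(B):=\inf\bigg\{\int q^pa^{1-p}\,d\mu:\ a:I\to I\text{ nonincreasing},\ \int a\,d\mu\le B\bigg\},\qquad q^p:=\frac{(K-1)|P'|}{1-K^{1-p}}.
\]
Since $P\in\mathcal P$, the function $q$ is continuous, positive and nonincreasing.

We compute $Q$ with a multiplier. For $m>0$ let
\[
H(m):=\int\min_{a\in I}\big\{q(b)^pa^{1-p}+(p-1)m^{\beta+1}a\big\}\,\mu(db).
\]
The minimizer is $a_m(b)=[q(b)m^{-\beta}]_I$, which is nonincreasing in $b$. Clearly $Q(B)\ge H(m)-(p-1)m^{\beta+1}B$, and equality holds if $\int a_m\,d\mu=B$. Such an $m$ exists, because $\int a_m\,d\mu$ is continuous in $m$, equals $K$ for small $m$ and equals $1$ for large $m$. Therefore
\begin{equation}\label{Q}
Q(B)=\max_{m>0}\big\{H(m)-(p-1)m^{\beta+1}B\big\}.
\end{equation}

Differentiating under the integral, we find
\[
H'(m)=p\int m^\beta a_m\,d\mu=p\int\min\big\{\max\{q,m^\beta\},Km^\beta\big\}\,d\mu.
\]
This is positive and nondecreasing in $m$. Thus $H$ is the supremum of its tangents, say $H(m)=\sup_j(px_jm+d_j)$ with $x_j>0$. We insert this in \eqref{Q} and maximize over $m$ first:
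\[
Q(B)=\sup_j\big(x_j^pB^{1-p}+d_j\big).
\]
So $Q$ is a supremum of affine functions of $z=B^{1-p}$. A finite, lower semicontinuous convex function on a compact interval is continuous.
\end{proof}

\begin{proposition}\label{prop-nested}
Let $\mathcal H_0\subset\dots\subset\mathcal H_n$ be $\sigma$-fields. For $1\le i\le n$ let $\phi_i$ be an $\mathcal H_i$-measurable random element of $\mathcal C$. Let $B_n$ be $\mathcal H_n$-measurable with values in $I$, and define $B_{n-1},\dots,B_0$ by
\[
B_{i-1}^{1-p}=E\big[\phi_i(B_i)^{1-p}\,\big|\,\mathcal H_{i-1}\big].
\]
Then
\[
\Gamma\big(E[B_0^{1-p}]\big)\le E\big[(\phi_1\circ\dots\circ\phi_n(B_n))^{1-p}\big].
\]
\end{proposition}

\begin{proof}
Put $P_i:=P_0\circ\phi_1\circ\dots\circ\phi_i$. This is an $\mathcal H_i$-measurable element of $\mathcal P$ with values in $[1/\kappa,1]$. The function $\mathcal B$ is $1$-Lipschitz in $P$ for the supremum norm and continuous in $B$. Hence all random variables below are measurable and bounded.

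By Lemma~\ref{lem-convex} we may apply Jensen's inequality to the conditional law of $\phi_i(B_i)^{1-p}$ given $\mathcal H_{i-1}$. Together with Lemma~\ref{lem-basic}(ii), this gives
\[
\mathcal B(P_{i-1},B_{i-1})\le E\big[\mathcal B(P_{i-1},\phi_i(B_i))\,\big|\,\mathcal H_{i-1}\big]\le E\big[\mathcal B(P_i,B_i)\,\big|\,\mathcal H_{i-1}\big].
\]
Thus $\mathcal B(P_i,B_i)$ is a submartingale. The convexity of $\Gamma$ and parts (iii) and (i) of Lemma~\ref{lem-basic} now yield
\[
\Gamma\big(E[B_0^{1-p}]\big)\le E[\mathcal B(P_0,B_0)]\le E[\mathcal B(P_n,B_n)]\le E[P_n(B_n)].\qedhere
\]
\end{proof}

\section{Verification and proof of the prophet inequality}\label{sec-proof}

Assumption~\ref{ass} is in force throughout this section. For $t\le s$ and $w\ge0$, let $\Psi_{t,s}(w)$ be the value at time $t$ of the solution of \eqref{g} that equals $w$ at time $s$. For $v>0$ put
\[
\Phi_{t,s}(v):=\Psi_{t,s}(v^{-\beta})^{1-p}.
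\]
This is the backward flow of $-\dot v=F_t(v)$. A bar denotes the same objects for the coefficients $\bar\eta,\bar\gamma,\bar\lambda$. For $0<\delta<T$ we also set
\[
u_\delta:=\|\bar\eta\|\delta^{1-p}+\|\bar\lambda\|\delta.
\]
Closing a position $x$ at a constant rate during $[T-\delta,T]$, without dark pool orders, costs at most $u_\delta|x|^p$.

\begin{lemma}\label{lem-flow}
The flows are well defined and have the following properties.
\begin{itemize}
\item[(i)] $\Psi_{t,s}$ is concave and $C^1$ on $[0,\infty)$, with $0<\Psi_{t,s}'\le e^{\beta\theta T}$.
\item[(ii)] For $u>0$, the map $\Phi_{t,s}$ sends $[u/\kappa,u]$ into $[\bar\Phi_{t,s}(u)/\kappa,\bar\Phi_{t,s}(u)]$.
\item[(iii)] Uniformly on $\Omega$, $\Phi_{0,T}(k)\to\hat v$ as $k\to\infty$, and $\Phi_{0,T-\delta}(u_\delta)\to\hat v$ as $\delta\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $(w,r)\mapsto w^pr^{1-p}$ is convex on $[0,\infty)\times(0,\infty)$. Hence $g_t$ is concave. It is $C^1$ on $[0,\infty)$, and its derivative is locally bounded in $w$, uniformly on $[0,T]\times\Omega$. Moreover $g_t'\le\beta\theta$, and $g_t(0)=\eta_t^{-\beta}$ is bounded and bounded away from zero. Solutions of \eqref{g} therefore exist backward in time, are unique, and are positive before their terminal time. They satisfy
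\[
\Psi_{t,s}'(w)=\exp\int_t^sg_r'(\Psi_{r,s}(w))\,dr.
\]
The right-hand side is nonincreasing in $w$, which proves (i).

By \eqref{hamiltonian}, $F_t(v)$ is nondecreasing in each coefficient and homogeneous of degree one in $(\eta_t,\gamma_t,\lambda_t,v)$. Thus $\bar F_t(\kappa v)/\kappa\le F_t(v)\le\bar F_t(v)$, and (ii) follows from the comparison theorem for ODEs.

For (iii), note that $\Psi_{0,T}(0)=\Psi_{0,T-\delta}(\Psi_{T-\delta,T}(0))$, and that both $\Psi_{T-\delta,T}(0)$ and $u_\delta^{-\beta}$ are $O(\delta)$ uniformly on $\Omega$. The claim follows from the Lipschitz bound in (i) and from $\Psi_{0,T}(0)\ge\bar\Psi_{0,T}(0)>0$.
\end{proof}

The next lemma is the standard verification argument for a finite terminal value, cf.\ \cite{AJK,KP}.

\begin{lemma}\label{lem-verify}
Let $S\le T$. Let $U$ be a bounded, nonnegative, c\`adl\`ag process on $[0,S]$ such that $M_t:=U_t+\int_0^tF_s(U_s)\,ds$ is a $\mathbb G$-martingale. Then every control of the trader satisfies
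\[
E[U_0]\le E\bigg[\int_0^Sc_t(X_t,\xi_t,\pi_t)\,dt+U_S|X_S|^p\bigg].
\]
Equality holds for a bounded control with $0\le\pi\le1$.
\end{lemma}

\begin{proof}
By independence, $M$ is a bounded martingale in the trader's filtration, and $U$ and $N$ have no common jumps. The process $|X|^p$ has integrable variation. Integration by parts and compensation of $N$ therefore give
\[
E\big[U_S|X_S|^p-U_0\big]=E\int_0^S\Big\{-F_t(U_t)|X_t|^p-pU_t\sgn(X_t)|X_t|^{p-1}\xi_t+\theta U_t\big(|X_t-\pi_t|^p-|X_t|^p\big)\Big\}\,dt.
\]
By \eqref{hamiltonian} the integrand is at least $-c_t(X_t,\xi_t,\pi_t)$. Equality holds a.e.\ for
\[
\xi_t=(U_t/\eta_t)^\beta X_t,\qquad\pi_t=\frac{U_{t-}^\beta}{\gamma_t^\beta+U_{t-}^\beta}X_{t-},
\]
and this feedback keeps $X$ in $[0,1]$.
\end{proof}

\begin{lemma}\label{lem-prophet}
We have $\widehat V=E[\hat v]$. If the coefficients are deterministic, then $V=\widehat V=\hat v$.
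\end{lemma}

\begin{proof}
The prophet is the trader for the constant market filtration $\mathcal G_T$, so Lemma~\ref{lem-verify} applies to pathwise solutions of the ODE. The choice $U_t=\Phi_{t,T}(k)$ gives $\widehat V\ge E[\Phi_{0,T}(k)]$. The choice $U_t=\Phi_{t,T-\delta}(u_\delta)$, followed by a sale at constant rate, gives $\widehat V\le E[\Phi_{0,T-\delta}(u_\delta)]$. Now use Lemma~\ref{lem-flow}(iii). For deterministic coefficients the same argument works in any market filtration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Fix $\delta$, and put $S:=T-\delta$ and $\bar u_t:=\bar\Phi_{t,S}(u_\delta)$. For $n$ a power of two let $t_i:=iS/n$, and define
\begin{equation}\label{scheme}
U^n_n:=u_\delta,\qquad U^n_{i-1}:=E\big[\Phi_{t_{i-1},t_i}(U_i^n)\,\big|\,\mathcal G_{t_{i-1}}\big].
\end{equation}
By Lemma~\ref{lem-flow}(ii), $U_i^n\in[\bar u_{t_i}/\kappa,\bar u_{t_i}]$. We normalize by setting
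\[
B_i:=(\bar u_{t_i}/U_i^n)^\beta\in I,\qquad\phi_i(b):=\bar u_{t_{i-1}}^\beta\,\Psi_{t_{i-1},t_i}\big(b\,\bar u_{t_i}^{-\beta}\big).
\]
Parts (i) and (ii) of Lemma~\ref{lem-flow} show that $\phi_i\in\mathcal C$. The recursion \eqref{scheme} becomes that of Proposition~\ref{prop-nested}, with $\mathcal H_i=\mathcal G_{t_i}$ and $B_n=1$. Hence
\[
\Gamma\big(E[U_0^n]/\bar u_0\big)\le E[\Phi_{0,S}(u_\delta)]/\bar u_0.
\]
By Lemma~\ref{lem-scheme}, $U_0^n\to U_0$ in $L^1$ for a process $U$ as in Lemma~\ref{lem-verify} with $U_S=u_\delta$. The last inequality therefore holds with $U_0$ in place of $U_0^n$.

Use the control of Lemma~\ref{lem-verify} on $[0,S]$ and sell the remainder at a constant rate. This control is admissible and costs at most $E[U_0]$, so $V\le E[U_0]$. As $\delta\to0$, Lemmas~\ref{lem-flow}(iii) and~\ref{lem-prophet} give $\bar u_0\to\bar V$ and $E[\Phi_{0,S}(u_\delta)]\to\widehat V$. Since $\Gamma$ is continuous and increasing, we obtain \eqref{region}. The bound $V\le C_p(\kappa)\widehat V$ follows from Lemma~\ref{lem-basic}(iii).
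\end{proof}

\begin{remark}\label{rem-pi}
The proof bounds $V$ by the costs of controls with $0\le\pi\le1$. Thus $V\le C_p(\kappa)\widehat V$ remains true when the trader is restricted to such controls.
\end{remark}

\section{Model-free liquidation}\label{sec-free}

In the pure impact case we may use the clock $\int_0^t\bar\eta_s^{-\beta}ds\big/\int_0^T\bar\eta_s^{-\beta}ds$ and divide all costs by $\bar V$. This replaces $\eta$ by $\eta/\bar\eta$ and leaves \eqref{rule} unchanged. In that case we therefore assume from now on that $T=1$ and $\bar\eta=1$, so that $\bar V=1$. With $a_t:=\eta_t^{-\beta}\in I$ we then have
\begin{equation}\label{LRode}
\dot L=a-1,\qquad\dot R=a-K,\qquad L_0=1,\qquad R_0=K,\qquad L_1=R_1=A_1.
\end{equation}
We abbreviate $\Lambda:=(K-1)/\log K$.

\begin{proof}[Proof of Theorem~\ref{thm-free}(i)]
By \eqref{LRode}, $X_0^\circ=1$ and $X_1^\circ=0$. With $\vartheta:=(a-1)/(K-1)\in[0,1]$, we have
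\[
(\xi^\circ,a)=(1-\vartheta)\,(\Lambda/R,1)+\vartheta\,(\Lambda/L,K).
\]
Since $(\xi,a)\mapsto\xi^pa^{1-p}$ is convex,
\begin{equation}\label{pathwise}
\eta(\xi^\circ)^p\le\Lambda^p\big\{(1-\vartheta)R^{-p}+\vartheta K^{1-p}L^{-p}\big\}=\frac{\Lambda^p}{(p-1)(K-1)}\,\frac d{dt}\big\{R^{1-p}-(KL)^{1-p}\big\},
\end{equation}
with equality when $a\in\{1,K\}$. The last expression in braces is $0$ at time $0$ and $(1-K^{1-p})A_1^{1-p}$ at time $1$. Integrate and use \eqref{constant2}.
\end{proof}

For the full model we deduce the pathwise statement from the one in expectation. Duality of this kind is familiar for martingale inequalities, see \cite{BN}.

\begin{proof}[Proof of Theorem~\ref{thm-free}(ii)]
First let $\mathcal S_0$ be a finite set of scenarios. Let $D\subset\mathbb R^{\mathcal S_0}$ consist of all vectors that dominate $(J_\omega-C_p(\kappa)\hat v(\omega))_{\omega\in\mathcal S_0}$ for some rule on $\mathcal S_0$ with $0\le\pi\le1$. This set is nonempty, convex and bounded below. We claim that it meets $(-\infty,\varepsilon)^{\mathcal S_0}$ for every $\varepsilon>0$.

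If not, separation gives a probability vector $q$ with $q\cdot d\ge\varepsilon$ on $D$. Mixing in a small multiple of the uniform distribution, we obtain a $q$ of full support with $q\cdot d\ge\varepsilon/2$ on $D$. Draw the scenario according to $q$, and let $\mathbb G$ be the right-continuous filtration that it generates. Two scenarios that agree on $[0,t]$ lie in the same atom of $\mathcal G_s$ for all $s<t$. Hence every admissible control of the trader defines a rule on $\mathcal S_0$. This contradicts Remark~\ref{rem-pi} and proves the claim.

Now let $\mathcal S$ be the set of all scenarios. Let $\mathcal K$ be the set of admissible controls in the filtration of $N$ that satisfy
\[
0\le\pi\le1,\qquad E\int_0^T|\xi_t|^p\,dt\le\frac{\kappa(C_p(\kappa)\bar V+1)}{\inf\bar\eta}.
\]
It is closed, convex and bounded in $L^p$, hence weakly compact. By Tychonoff's theorem, $\mathcal K^{\mathcal S}$ is compact. Each $J_\omega$ is convex and norm continuous, hence weakly lower semicontinuous.

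For finite $\mathcal S_0$ and $\varepsilon\in(0,1)$, consider the elements of $\mathcal K^{\mathcal S}$ that restrict to a rule on $\mathcal S_0$ with $J_\omega\le C_p(\kappa)\hat v(\omega)+\varepsilon$ for $\omega\in\mathcal S_0$. They form a closed set, which is nonempty by the claim and because $\hat v\le\bar V$. These sets have the finite intersection property. Any point common to all of them is a rule as required.
\end{proof}

\section{Extremal models}\label{sec-sharp}

We remain in the normalized pure impact case. Lower bounds on $V$ come from the martingale optimality criterion used in \cite{AJK}. Let $m$ be a $\mathbb G$-martingale with $m_1\in L^{\beta+1}$ and deterministic $m_0$. For admissible $\xi$ we have $E\int_0^1m_t\xi_t\,dt=E[m_1\int_0^1\xi_t\,dt]=m_0$. Young's inequality gives
\begin{equation}\label{young}
\eta|\xi|^p\ge pm\xi-(p-1)a|m|^{\beta+1},
\end{equation}
with equality if $\xi\ge0$ and $m=\eta\xi^{p-1}$. Consequently
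\begin{equation}\label{dual}
V\ge pm_0-(p-1)E\int_0^1a_t|m_t|^{\beta+1}\,dt.
\end{equation}
In particular, an admissible $\xi\ge0$ is optimal if $\eta\xi^{p-1}$ is such a martingale.

For the rule \eqref{rule},
\begin{equation}\label{marginal}
\eta(\xi^\circ/\Lambda)^{p-1}=\begin{cases}R^{1-p}&\text{if }a=1,\\(KL)^{1-p}&\text{if }a=K.\end{cases}
\end{equation}
These two numbers are the endpoints of an expanding interval. We need a martingale that always sits at the endpoint which is currently moving. Brownian motion, observed when it extends its range, has this property. Stopping times defined through both running extrema are familiar from Perkins' embedding~\cite{Perkins}.

\begin{proof}[Proof of Theorem~\ref{thm-sharp}(i)]
We first realize the point of the graph of $\Gamma$ with parameter $\rho$. For $\rho=1$ take $a\equiv1$, and for $\rho=K^2$ take $a\equiv K$. So let $1<\rho<K^2$, and define
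\[
L_*:=\max\{\rho/K,1\},\qquad R_*:=\min\{\rho,K\},\qquad t_0:=1-\frac{R_*-L_*}{K-1}\in[0,1).
\]
Put $a_*:=1$ if $\rho\le K$ and $a_*:=K$ otherwise.

\emph{The model.} Let $Z$ be a Brownian motion started at $\rho^{1-p}$, with augmented filtration $(\mathcal F^Z_u)$. As long as $Z$ has not hit zero, set
\[
\widetilde R_u:=\max\Big\{\sup_{[0,u]}Z,\,K^{1-p}\Big\}^{-\beta},\qquad\widetilde L_u:=\frac1K\min\Big\{\inf_{[0,u]}Z,\,K^{1-p}\Big\}^{-\beta}.
\]
The difference $\widetilde R-\widetilde L$ is continuous and nonincreasing, and it starts at $R_*-L_*$. It is negative once $Z$ has left $[\kappa^{-2},1]$. Let $\tau_t:=0$ for $t<t_0$, and
\[
\tau_t:=\inf\{u\ge0:\widetilde R_u-\widetilde L_u<(K-1)(1-t)\},\qquad t_0\le t\le1.
\]
These stopping times are finite, nondecreasing and right-continuous in $t$, and $\tau_{t_0}=0$ a.s. Thus $m_t:=Z_{\tau_t}$ is a martingale for $\mathcal G_t:=\mathcal F^Z_{\tau_t}$, with values in $[\kappa^{-2},1]$.

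For $t\ge t_0$ put $L_t:=\widetilde L_{\tau_t}$ and $R_t:=\widetilde R_{\tau_t}$. Since $L$ is nondecreasing, $R$ is nonincreasing and $R_t-L_t=(K-1)(1-t)$, both are Lipschitz. For $t>t_0$ we have $(KL_t)^{1-p}<R_t^{1-p}$. The value $m_t$ is one of these two numbers, for otherwise $\widetilde R-\widetilde L$ would stay constant for a while after $\tau_t$. Define
\[
a_t:=\begin{cases}a_*&\text{if }t\le t_0,\\1&\text{if }t>t_0\text{ and }m_t=R_t^{1-p},\\K&\text{if }t>t_0\text{ and }m_t=(KL_t)^{1-p},\end{cases}\qquad\eta_t:=a_t^{1-p}.
\]
In the second case $L$ is constant on a right neighborhood of $t$, because $Z$ is continuous and $\tau$ is right-continuous. In the third case the same is true of $R$. Hence $\dot L=a-1$ and $\dot R=a-K$ a.e.\ on $[t_0,1]$. The solution of \eqref{LRode} reaches $(L_*,R_*)$ at time $t_0$. So on $[t_0,1]$ our $L$ and $R$ are the processes \eqref{LR} of this model.

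\emph{The trader's value.} Put $\xi:=am^\beta$, so that $\eta\xi^{p-1}=m$. On $(t_0,1]$ we have $\xi=\xi^\circ/\Lambda$ by \eqref{marginal}. The total amount sold is therefore deterministic:
\[
x:=\int_0^1\xi_t\,dt=\frac{t_0a_*}\rho+\frac{\log(R_*/L_*)}{K-1}=\frac1\rho\int\alpha_\rho\,d\mu.
\]
For the last equality, note that $\alpha_\rho(s)=\rho/s$ on $[L_*,R_*]$, and that $\alpha_\rho=a_*$ on the rest of $I$, which has $\mu$-measure $t_0$. It follows that $\xi/x$ is admissible and optimal, and that
\[
V=x^{-p}E\int_0^1m_t\xi_t\,dt=x^{1-p}m_0=\Big(\int\alpha_\rho\,d\mu\Big)^{1-p}.
\]

\emph{The prophet's value.} We compute $E\int_{t_0}^1\eta_t\xi_t^p\,dt$ once from the martingale property of $m$, and once from the equality case of \eqref{pathwise}. As $\widehat V=E[A_1^{1-p}]$, this gives
\[
\rho^{1-p}\,\frac{\log(R_*/L_*)}{K-1}=\frac{(1-K^{1-p})\widehat V-R_*^{1-p}+(KL_*)^{1-p}}{(p-1)(K-1)}.
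\]
On the other hand, splitting $I$ at $L_*$ and $R_*$ gives
\[
(1-K^{1-p})\int\alpha_\rho^{1-p}\,d\nu=K^{1-p}(1-L_*^{1-p})+(p-1)\rho^{1-p}\log\frac{R_*}{L_*}+R_*^{1-p}-K^{1-p}.
\]
Comparing the two identities, we find $\widehat V=\int\alpha_\rho^{1-p}\,d\nu=\Gamma(V)$. For $\rho=K$ we have $t_0=0$ and $\xi/x=\xi^\circ$, and Lemma~\ref{lem-basic}(iii) gives $V=C_p(\kappa)\widehat V$.

Finally, if one of two models is chosen by a $\mathcal G_0$-measurable coin, then both $V$ and $\widehat V$ are averaged. The function $\Gamma$ is convex and its chord is the diagonal. Hence every point with $\Gamma(z)\le\hat z\le z$ is a convex combination of two points of the graph.
\end{proof}

In a diffusion model we imitate the jumps of $m$ by a very large volatility inside the interval.

\begin{proof}[Proof of Theorem~\ref{thm-sharp}(ii)]
Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. Let $h$ be smooth with compact support and $h(z)=z^{1-p}$ on $[1,K^2]$. For $\delta\in(0,1)$ and $y=(L,R,m)\in\mathbb R^3$, define
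\[
a(y):=1+(K-1)\,\chi\Big(\frac{m-h(KL)}\delta\Big),\qquad\varsigma(y):=\frac1\delta\,\chi\Big(\frac{m-h(R)}\delta\Big)\chi\Big(\frac{h(KL)-m}\delta\Big),
\]
and $\eta:=a^{1-p}$. With a four-dimensional Brownian motion $W$ and $\varepsilon\ge0$, let $Y=(L,R,m)$ solve
\[
dL=(a(Y)-1)\,dt+\varepsilon\,dW^1,\quad dR=(a(Y)-K)\,dt+\varepsilon\,dW^2,\quad dm=\varsigma(Y)\,dW^4+\varepsilon\,dW^3,
\]
with $Y_0=(1,K,K^{1-p})$. All coefficients are bounded and smooth with bounded derivatives, and $1/\kappa\le\eta\le1$. For $\varepsilon>0$ this is a regular diffusion model.

Let $\mathcal D_\varepsilon$ be the right-hand side of \eqref{dual} for the martingale $\Lambda^{p-1}m$, and let $\widehat V_\varepsilon=E[A_1^{1-p}]\ge1/\kappa$. By the $L^q$-stability of SDEs with Lipschitz coefficients, $\mathcal D_\varepsilon\to\mathcal D_0$ and $\widehat V_\varepsilon\to\widehat V_0$ as $\varepsilon\to0$. In view of \eqref{dual} and Theorem~\ref{thm-main}, it suffices to show that
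\begin{equation}\label{goal}
\mathcal D_0=C_p(\kappa)\widehat V_0+O(\delta),
\end{equation}
with an implied constant that depends only on $p$ and $K$.

Let $\varepsilon=0$. Then $L$ and $R$ satisfy \eqref{LRode}. The process $r:=R^{1-p}$ is nondecreasing, and $\ell:=(KL)^{1-p}$ is nonincreasing. On any time interval on which $m>r+\delta$, the process $m$ is constant and so $m-r$ is nonincreasing. By continuity there is no such interval. In the same way $m\ge\ell-\delta$.

In particular $|m|\le2$, and so $E\int_0^1\varsigma(Y_t)^2\,dt\le4$. Since $\varsigma=1/\delta$ on $\{\ell\le m\le r\}$, this set has $dt\otimes d\mathbb P$-measure at most $4\delta^2$. Moreover $KL_t-R_t=(K-1)A_t\ge(K-1)t$. Thus $r_t-\ell_t\ge\delta$ outside a deterministic time interval of length $O(\delta)$.

Off these two exceptional sets, either $r<m\le r+\delta$ and $a=1$, or $\ell-\delta\le m<\ell$ and $a=K$. In both cases \eqref{pathwise} is an equality, and \eqref{marginal} gives $\Lambda^{p-1}m=\eta(\xi^\circ)^{p-1}+O(\delta)$. The two sides of \eqref{young} for the pair $(\xi^\circ,\Lambda^{p-1}m)$ then differ by $O(\delta)$. On the exceptional sets, all terms in \eqref{pathwise} and \eqref{young} are bounded uniformly in $\delta$. Therefore
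\[
\mathcal D_0=E\int_0^1\eta_t(\xi^\circ_t)^p\,dt+O(\delta)=C_p(\kappa)E[A_1^{1-p}]+O(\delta),
\]
which is \eqref{goal}.
\end{proof}

\section{Conclusion}

For single-asset liquidation with cost coefficients in bands of ratio $\kappa$, foresight of the coefficients reduces the expected cost by a factor of at most $C_p(\kappa)$. The worst case already occurs without risk costs and dark pool. There the range of possible values is exactly \eqref{region}, and the logarithmic rule \eqref{rule} meets the bound without knowledge of the model.

Three questions remain open. We have not determined the best constant for a fixed horizon with prescribed positive risk costs or dark pool intensity. Our model-free rule for the full model comes from a compactness argument, and an explicit one would be preferable. Finally, the reflection in Lemma~\ref{lem-convex} is one-dimensional, and we do not know the best constant for several assets with matrix-valued impact.

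\appendix
\section{Appendix}

We verify the convergence of the scheme \eqref{scheme}, in the notation of the proof of Theorem~\ref{thm-main}.

\begin{lemma}\label{lem-scheme}
There is a c\`adl\`ag process $U$ on $[0,S]$ with $\bar u/\kappa\le U\le\bar u$ and $U_S=u_\delta$ such that $U_t+\int_0^tF_s(U_s)\,ds$ is a $\mathbb G$-martingale and $U_0^n\to U_0$ in $L^1$.
\end{lemma}

\begin{proof}
The function $\widetilde F_t(v):=F_t(\min\{v^+,\|\bar u\|\})$ is bounded and Lipschitz in $v$, uniformly on $[0,S]\times\Omega$. Picard iteration gives a bounded c\`adl\`ag solution of
\[
U_t=E\bigg[u_\delta+\int_t^S\widetilde F_s(U_s)\,ds\,\bigg|\,\mathcal G_t\bigg].
\]
By Lemma~\ref{lem-flow}(ii), the truncation is inactive along $s\mapsto\Phi_{s,t_i}(U_i^n)$. Hence
\[
U_{i-1}^n=E\bigg[U_i^n+\int_{t_{i-1}}^{t_i}\widetilde F_s\big(\Phi_{s,t_i}(U_i^n)\big)\,ds\,\bigg|\,\mathcal G_{t_{i-1}}\bigg],
\]
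where $\Phi_{s,t_i}(U_i^n)=U_i^n+O(1/n)$ uniformly. The errors $e_i:=E|U_{t_i}-U_i^n|$ thus satisfy $e_n=0$ and
\[
e_{i-1}\le\Big(1+\frac cn\Big)e_i+c\int_{t_{i-1}}^{t_i}E|U_s-U_{t_i}|\,ds+\frac c{n^2},
\]
with $c$ independent of $n$. The sum of the integrals tends to zero, because $U$ is bounded and right-continuous. The discrete Gronwall inequality gives $\max_ie_i\to0$. So $\bar u/\kappa\le U\le\bar u$ at all dyadic points of $[0,S]$, and by right-continuity everywhere. In particular $\widetilde F_t(U_t)=F_t(U_t)$.
\end{proof}

\end{document}
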